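\documentclass[onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\C}{\mathcal{C}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bx}{\mathbf{x}}

\begin{document}
\title{The Energy Cost of Storing the Graph: Tight Bounds for Decoding
Random LDPC Codes in Two and Three Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The energy of decoding a random regular LDPC code is studied in the
Thompson VLSI model in $d\in\{2,3\}$ dimensions, with energy measured as
volume times clock cycles. Let $N$ be the block length, $l\ge5$ the
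variable degree and $r>l$ the check degree. For a binary symmetric channel
below the belief propagation threshold, almost every code has a decoder
with exponentially small error probability, volume $O(N\log N)$, time
$O(N^{1/d}/\log^{1-1/d}N)$, and thus energy $O(N^{1+1/d}\log^{1/d}N)$.
This energy is optimal up to a constant factor among all circuits that
output the codeword with vanishing error probability, whatever algorithm
they run, under either of two conditions: the circuit flags every output
that is not a codeword, or the entropy of the channel noise lies strictly
between $1/(r-2)$ and $1-1/(r-2)$. The same energy is necessary and
sufficient for computing a syndrome. The factor $\log^{1/d}N$ above the
fundamental lower bound is the cost of storing the graph on the chip, and
on channels with little noise there are structured LDPC codes that avoid
it. The key technical result is a lemma on partitions of a circuit, proved
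by compressing logarithmically many random codewords.
\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{circuit} that decodes an LDPC code has two jobs. It must
move messages along the edges of a Tanner graph, and it must know where
those edges go. The known lower bounds on decoding energy charge for the
first job. This paper asks what the second one costs.

The question is suggested by the mesh decoder of Blake \cite{blake}. There,
a random Tanner graph is placed on a mesh network, and every message
carries an address of $\Theta(\log N)$ bits. On a sufficiently clean binary
symmetric channel this gives exponentially small error probability with
energy $O(N^{1+1/d}\log^4N\log\log N)$ in $d$ dimensions, where the case
$d=3$ rests on an assumption about folding circuits. The fundamental lower
bound at this reliability is $\Omega(N^{1+1/d})$ \cite{bk19}. One might
expect all of the logarithms to be an artifact of the architecture. We show
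that a factor $\log^{1/d}N$ belongs to the code, and that the rest can be
removed. See Table~\ref{tab:summary}.

The reason for this exponent is simple to state. A random graph takes
$\Theta(N\log N)$ bits to describe, a chip that stores this many bits has
width $(N\log N)^{1/d}$, and order $N$ bits must cross the chip. There are
three obstacles to making this a theorem. First, the designer chooses where
each code bit enters the chip, and this choice holds $N\log N$ bits of
information at no cost. Second, a decoder need not pass messages, and need
not know the whole graph. Third, a matching construction must carry out
$\Theta(\log N)$ decoding iterations for the price of a constant number.

Our lower bound applies to syndrome computation, to decoders that flag
outputs which are not codewords, and, when the noise is in the range
\eqref{eq:range} below, to all decoders that output the codeword. It
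remains true when idle memory is not charged. In three dimensions it gives,
for regular ensembles and these tasks, the almost-sure lower bound
conjectured in \cite{blake}, with an extra factor $\log^{1/3}N$. Our upper
bound needs variable degree at least $5$, holds up to the belief
propagation threshold, and uses no folding assumption.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|}
\hline
Energy at error probability $e^{-\Theta(N)}$ & Two dimensions & Three dimensions\\
\hline\hline
Lower bound for all codes \cite{bk19} & $\Omega(N^{3/2})$ & $\Omega(N^{4/3})$\\
\hline
Random LDPC codes \cite{blake} & $O(N^{3/2}\log^4N\log\log N)$ & $O(N^{4/3}\log^4N\log\log N)$\\
\hline
Random LDPC codes, Corollary~\ref{cor:tight} & $\Theta(N^{3/2}\log^{1/2}N)$ & $\Theta(N^{4/3}\log^{1/3}N)$\\
\hline
Product LDPC codes, Theorem~\ref{thm:product} & $O(N^{3/2})$ & $O(N^{4/3})$\\
\hline
\end{tabular}
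\caption{Energy scaling rules. Each row is subject to the hypotheses of the
result it cites.}
\label{tab:summary}
\end{table}

\textbf{Note:} Logarithms are to base two, $H$ is entropy, and $h$ is the
binary entropy function. The letter $K$ denotes a constant that may change
from line to line. Constants may depend on the dimension, the degrees and
the channel, but not on $N$ or on the graph, and $N$ is always taken
sufficiently large.

\section{Paper outline}

Section~\ref{sec:prior} reviews prior work. Section~\ref{sec:model} defines
the circuits and codes, and Section~\ref{sec:main} states the main
theorems. Section~\ref{sec:graph} collects the properties of a random
Tanner graph that we need. In Section~\ref{sec:partition} we prove the
Partition Lemma, from which Section~\ref{sec:lower} derives the lower
bounds. Section~\ref{sec:mesh} describes a mesh network on which messages
travel without addresses, and Section~\ref{sec:ldpc} uses it to decode.
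Section~\ref{sec:product} treats structured codes and lists the limitations
of our results.

\section{Prior work}\label{sec:prior}

The circuit model is due to Thompson \cite{thompson}, and its
three-dimensional form is taken from \cite{blake}. Lower bounds on decoding
energy were given by Grover, Goldsmith and Sahai \cite{ggs}, by Grover in
the information-friction model \cite{grover}, and by Blake and Kschischang
\cite{bk19}. We borrow from \cite{grover} the device of cutting a circuit
along a randomly shifted grid.

The closest lower bound is in \cite{bk17}. That paper shows that almost all
Tanner graphs have linear bisection width, and deduces energy
$\Omega(N^{3/2})$ for planar circuits that pass messages on them. The
closest upper bound is the one in \cite{blake} described above. We improve
both, and our lower bound does not fix the decoding algorithm.

Bounding the size of a circuit by counting descriptions goes back to
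Shannon \cite{shannon}. It was applied to VLSI layouts by Kramer and van
Leeuwen \cite{kvl}, and to the configuration memory of programmable
interconnect by DeHon \cite{dehon}. Our Lemma~\ref{lem:codewords} says that
logarithmically many codewords of a random LDPC code look uniformly random.
It is in the spirit of the local comparison between LDPC codes and random
linear codes by Mosheiff \emph{et al.} \cite{mosheiff}.

The construction uses several classical tools: expansion of random graphs
\cite{bm}, parallel bit flipping \cite{ss}, density evolution \cite{ru},
Bene\v{s} networks \cite{benes}, simulation of hypercube steps on a mesh as
in \cite{tk}, and load balancing by dimension exchange \cite{cybenko}.

\section{The Circuit Model and the Code Ensemble}\label{sec:model}

\subsection{Circuits}

Fix $d\in\{2,3\}$.
\begin{enumerate}
\item A circuit occupies $V$ unit cells of the $d$-dimensional grid. We
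call $V$ the \emph{volume}, also when $d=2$.
\item A face between two cells carries at most one bit per clock cycle, in
a fixed direction. The initial values on the faces are part of the design.
\item A \emph{gate cell} outputs fixed Boolean functions of the bits it
received in the previous cycle. \emph{Wire cells} form trees that carry a
bit from one gate to other gates within one cycle. Wires may cross.
\item Each input bit is supplied at the start to one cell, and each output
bit is read from one cell after $T$ cycles. A cell holds at most one input
and one output. The designer chooses all of these locations, and which bit
is assigned to which location.
\end{enumerate}
In particular, there are only finitely many kinds of cell.

As in \cite{bk19} and in the upper bounds of \cite{blake}, the
\emph{energy} is $E=VT$. This measure charges for cells that do nothing, so
we also use a smaller one.

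\begin{defn}
A pair consisting of a face and a clock cycle is \emph{scheduled} if, for
at least one input, the bit on that face changes in that cycle. The
\emph{scheduled activity} $F$ is the number of scheduled pairs.
\end{defn}

We have $F\le 2dVT$. Stored bits that never change contribute nothing to
$F$.

\subsection{Codes}

Fix integers $3\le l<r$ with $r\ge5$. There are $N$ variables with $l$
sockets each and $M=lN/r$ checks with $r$ sockets each. A uniformly random
matching of the sockets gives the Tanner graph $G$. Each check requires the
sum of the bits on its edges to be $0$ modulo $2$, and this defines the
code $\C$. A statement holds for \emph{almost every} graph if its
probability tends to $1$ as $N\to\infty$. We view a check as a vector in
$\mathbb{F}_2^N$, and call a sum of checks a \emph{dual word}.

The channel is binary symmetric with crossover probability $0<p<1/2$. The
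\emph{belief propagation threshold} $p^{\mathrm{BP}}(l,r)$ is the supremum
of those $p$ for which the bit error probability of belief propagation on
the $(l,r)$-regular tree tends to $0$ with the depth. This convergence
holds for every $p<p^{\mathrm{BP}}(l,r)$ \cite{ru}.

\begin{defn}
A \emph{syndrome circuit} takes $N$ bits and outputs the values of the $M$
checks. A \emph{decoder} takes the $N$ received bits and outputs an
estimate of the $N$ transmitted bits. Its error probability is the
probability that this estimate is wrong when the codeword is uniform.
\end{defn}

\begin{defn}
A decoder is \emph{certifying} if it has additional outputs, called
\emph{flags}, such that for every input the estimate is a codeword whenever
all flags are $0$. A raised flag counts as an error.
\end{defn}

Any decoder that finishes with a syndrome test is certifying.

\section{Main Theorem Outline}\label{sec:main}

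\begin{thm}[Lower bounds]\label{thm:lower}
Fix $3\le l<r$ with $r\ge5$, a crossover probability $p$, and $a\ge2$.
There is a $c>0$ such that the following holds for almost every graph.
Suppose a circuit has $T\le N^a$ and is one of the following:
\begin{enumerate}
\item[(a)] a syndrome circuit;
\item[(b)] a certifying decoder with error probability at most $c$;
\item[(c)] any decoder with error probability at most $c$, provided that
\begin{equation}\label{eq:range}
\frac1{r-2}<h(p)<1-\frac1{r-2}.
\end{equation}
\end{enumerate}
Then
\[
V\ge cN\log N,\qquad V^{1-1/d}\,T\ge cN,\qquad
F\ge cN^{1+1/d}\log^{1/d}N .
\]
\end{thm}

\begin{thm}[Upper bounds]\label{thm:upper}
Each of the following can be done with $V=O(N\log N)$ and
$T=O(N^{1/d}/\log^{1-1/d}N)$.
\begin{enumerate}
\item[(a)] For any graph with $N$ vertices and bounded degree, deliver a
one-bit message along every edge. In particular, compute a syndrome.
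\item[(b)] For $5\le l<r$, $p<p^{\mathrm{BP}}(l,r)$ and almost every graph,
decode with a certifying decoder whose error probability is at most
$e^{-c'N}$, where $c'>0$ is a constant.
\end{enumerate}
\end{thm}

\begin{cor}\label{cor:tight}
Let $5\le l<r$ and $p<p^{\mathrm{BP}}(l,r)$, and let $f(N)\to0$ with
$f(N)\ge e^{-c'N}$. For almost every graph, the least energy of a
certifying decoder with error probability at most $f(N)$ is
\[
\Theta\big(N^{1+1/d}\log^{1/d}N\big).
\]
Every such decoder within a constant factor of this energy has
$V=\Theta(N\log N)$ and $T=\Theta(N^{1/d}/\log^{1-1/d}N)$. If
\eqref{eq:range} holds, the word ``certifying'' may be omitted. The same
conclusions hold for syndrome circuits.
\end{cor}

\begin{example}
The codes used in \cite{blake} have $(l,r)=(6,12)$, for which
\eqref{eq:range} holds when $0.013\le p\le0.31$. Belief propagation
succeeds whenever $2\sqrt{p(1-p)}$ is below the erasure threshold of the
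ensemble \cite[Ch.~4]{ru}, which here is about $0.307$. Thus
$p^{\mathrm{BP}}>0.023$, and the two ranges overlap.
\end{example}

\textbf{Proof outline:} For the lower bounds, we cut the circuit into parts
that exchange few bits. A part that holds few code bits sees too few checks
to do its job. The remaining parts can be simulated from their description
and the placement of their inputs. We run this simulation on about
$(r-2)\log N$ independent codewords. These codewords are nearly
incompressible, and the placement is paid for only once, so the description
must be long.

For the upper bounds, addresses stay in memory and only the messages move.
As decoding proceeds the messages become sparse. We compress them and
spread them evenly before they travel far, so that the times taken by
successive iterations form a convergent series.

\section{Properties of a Random Tanner Graph}\label{sec:graph}

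\subsection{Expansion and dual words}

The first lemma is \cite[Lemma~1]{bm}, applied to both sides of the graph.

\begin{lem}\label{lem:expansion}
For every $\eta>0$ there is a $\gamma>0$ such that, in almost every graph,
every set $U$ of at most $\gamma N$ nodes on one side has at least
$(D-1-\eta)|U|$ neighbors, where $D\in\{l,r\}$ is the degree on that side.
\end{lem}
\begin{IEEEproof}
Let $|U|=k$ and expose its $Dk$ edges in turn. For small $\gamma$, each
reaches an earlier neighbor with conditional probability at most
$r^2k/N\le1$. More than $(1+\eta)k$ of them do so with probability at most
$2^{Dk}(r^2k/N)^{(1+\eta)k}$. There are at most $(eN/k)^k$ sets, so the
failure probability is at most $\sum_{k\le\gamma N}(K(k/N)^\eta)^k$. This
tends to $0$ when $K\gamma^\eta\le1/2$.
\end{IEEEproof}

Counting edges shows that at least $(D-2-2\eta)|U|$ of these neighbors
receive exactly one edge from $U$. We call them \emph{unique neighbors}.

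\begin{lem}\label{lem:good}
Let $1/(r-2)<\kappa<2/r$. There is an $\epsilon>0$ such that almost every
graph has the following properties.
\begin{enumerate}
\item The minimum distance of $\C$ exceeds $\epsilon N$.
\item $\dim\C\le N-M+1$.
\item If $W$ is a set of at most $\epsilon N$ variables, the dual words
supported in $W$ lie in the span of at most $\kappa|W|$ checks.
\item At most $\sqrt N$ checks contain a repeated variable.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
Apply Lemma~\ref{lem:expansion} with $\eta<1/2$ so small that
$r-2-2\eta\ge1/\kappa$. We may assume $\gamma\le1/(2r)$, and we take
$\epsilon\le\gamma$. Property 1 holds because every small nonempty set of
variables has a unique neighbor. Property 4 follows from Markov's
inequality, since the expected number of such checks is $O(1)$.

For a set $J$ of checks, let $z_J$ be their sum and $\alpha=|J|/M$. The
variable sockets matched to $J$ form a uniformly random subset of density
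$\alpha$, and there are at least $2^{lNh(\alpha)}/(lN+1)$ such subsets.
Divide the variable sockets into $l$ classes, each containing one socket of
every variable. Let $\alpha_1,\dots,\alpha_l$ be the densities of the
subset in these classes. Given $z_J$, the subset is determined by its
intersections with any $l-1$ classes. We omit the class with the largest
$h(\alpha_i)$. By concavity, the other values $h(\alpha_i)$ sum to at most
$(l-1)h(\alpha)$. There are polynomially many choices of the $\alpha_i$, so
for every $z$,
\[
P(z_J=z)\le N^{O(1)}\,2^{-Nh(\alpha)} .
\]
Hence the expected number of sets $J$ of a given size for which $z_J$ has
weight at most $\epsilon N$ is at most
$N^{O(1)}2^{Nh(\epsilon)-(N-M)h(\alpha)}$. If $\epsilon$ is small enough,
then in almost every graph each such set has $|J|\le\gamma N/2$ or
$|J^c|\le\gamma N/2$.

Suppose $|J^c|\le\gamma N/2$. If $l$ is odd, the sum of all checks is the
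all-ones vector, so $z_J$ has weight at least $3N/4$. If $l$ is even, then
$z_J=z_{J^c}$. Thus every dual word of weight at most $\epsilon N$ is $z_J$
for some $J$ with $|J|\le\gamma N/2$. A small nonempty $J$ has a unique
neighbor, so $z_J=0$ only if $J$ or $J^c$ is empty. This proves Property 2.

For Property 3, represent each dual word supported in $W$ by such a small
set, and form the union $J^*$ of these sets one at a time. We claim that
$|J^*|\le\kappa|W|\le\gamma N/2$ throughout. After one more set is added,
$|J^*|\le\gamma N$, so $J^*$ has at least $|J^*|/\kappa$ unique neighbors.
Each of them lies in the support of one of the represented words, and so in
$W$. This proves the claim.
\end{IEEEproof}

We call a graph with these properties \emph{good}. Since
$\kappa<2/r<1/2$, Property 3 has three consequences. No dual word has
weight $1$ or $2$. At most $M$ dual words have weight $r$. Finally, if $X$
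is a uniform codeword and $|W|\le\epsilon N$, its restriction $X_W$ is
uniform on a subspace, and
\begin{equation}\label{eq:rank}
H(X_W)\ge(1-\kappa)|W| .
\end{equation}

\subsection{Logarithmically many codewords are incompressible}

For the rest of the lower bound, let
\[
t=\lfloor(r-2)\log N\rfloor .
\]

\begin{lem}\label{lem:codewords}
Let $\mathcal B$ be a set of good graphs of probability at least $8^{-N}$.
Draw $G$ conditioned on $\mathcal B$, and let $\bX$ be the $t\times N$
matrix whose rows are independent uniform codewords of $G$. Then
$H(\bX)\ge(1-o(1))tN$.
\end{lem}
\begin{IEEEproof}
Let $\Phi(\bx)$ be the number of ordered $r$-tuples of distinct variables
whose columns in $\bx$ sum to zero. Given a good $G$, a tuple is counted in
$\Phi(\bX)$ with probability $2^{-t}$, unless it is the support of a dual
word. Since $N^r2^{-t}\ge N^2$, the expectation of $\Phi(\bX)$ is at most
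$N^r2^{-t}+r!\,M\le2N^r2^{-t}$. Hence, with probability $1-o(1)$,
\[
\Phi(\bX)\le\Phi_0:=N^r2^{-t}\log N .
\]

Now fix $\bx$ with $\Phi(\bx)\le\Phi_0$. A graph assigns an ordered
$r$-tuple of variables to each check. Before conditioning, each assignment
has probability at most $(l!)^N/(lN)!\le(e/N)^{rM}$. By Property 4, at most
$2^MN^{r\sqrt N}\Phi_0^M$ assignments come from good graphs for which all
rows of $\bx$ are codewords. Their total probability is therefore at most
$2^{-tM+O(N\log\log N)}$. Every code has at least $2^{N-M}$ codewords, so
\[
P(\bX=\bx)\le8^N\,2^{-tM+O(N\log\log N)}\,2^{-t(N-M)}
=2^{-tN+O(N\log\log N)} .
\]
The lemma follows, since $H(\bX)$ is the expectation of $-\log P(\bX=\bx)$
at $\bx=\bX$.
\end{IEEEproof}

\section{The Main Technical Result: The Partition Lemma}\label{sec:partition}

\subsection{Lemma statement}

Consider a circuit as in Theorem~\ref{thm:lower}. Its \emph{ports} are its
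inputs in case (a), the outputs that hold the estimate in case (b), and
both its inputs and its outputs in case (c). Each port belongs to one code
coordinate, and there are at most $2N$ ports.

Partition the cells into parts. The \emph{traffic} $b$ is the number of
scheduled pairs whose face lies between two different parts. A part is
\emph{heavy} if it has more than $\epsilon N$ ports, and \emph{light}
otherwise. The \emph{core} is the union of the heavy parts.

\begin{lem}[Partition Lemma]\label{lem:partition}
There are $\epsilon,c>0$ such that the following holds for almost every
graph. For every circuit as in Theorem~\ref{thm:lower}, and every partition
of it with traffic $b\le cN$, the core has at least $cN\log N$ cells.
\end{lem}

The rest of this section is the proof.

\subsection{Describing the core}

Choose $\kappa$ with $1/(r-2)<\kappa<2/r$. In case (c), also require
$\kappa<h(p)<1-\kappa$. Take $\epsilon$ from Lemma~\ref{lem:good}. The
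constant $c<1/2$ is chosen last, and the constants $K$ below do not depend
on it.

Consider one of the three cases. Suppose that, with probability at least
$2^{-N}$, the graph is good and has a circuit and a partition that violate
the lemma. We shall reach a contradiction. Fix one such circuit and
partition for each of these graphs. In cases (a) and (b), let $S_0$ be the
set of coordinates whose port is in the core. In case (c), let $S_0$ and
$A_0$ be the sets of coordinates whose input and output, respectively, are
in the core. There are at most $4^N$ choices for these sets, so they are
constant on a set $\mathcal B$ of graphs of probability at least $8^{-N}$.
Draw $G$ and $\bX$ as in Lemma~\ref{lem:codewords}.

The \emph{transcript} of a set of cells, in a given run, lists the bits at
the scheduled pairs on its boundary. Together with the list of those pairs
and the initial values, it determines all signals on the boundary. Let
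$b_i$ be the length of the transcript of the $i$th light part, so that
$\sum_ib_i\le2b$. The transcript of the core has length at most $b$.

Let $\Omega$ be a description of the core that consists of:
\begin{enumerate}
\item the shape of each connected component, the kind of each cell, and the
number $T$;
\item the scheduled pairs on the boundary of the core;
\item which coordinate of $S_0$ belongs to which of the corresponding
ports.
\end{enumerate}
A depth-first walk gives the first item with $O(1)$ bits per cell and
$O(\log N)$ further bits. The relative positions of the components are not
needed. Each scheduled pair takes $O(\log N)$ bits, because $T\le N^a$.
Hence
\begin{equation}\label{eq:omega}
H(\Omega)\le|S_0|\log N+KcN\log N .
\end{equation}
Given $\Omega$, the inputs in the core, and the transcript of the core, we
can simulate the core.

\subsection{Syndrome circuits and certifying decoders}

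In case (a), regard the $M$ outputs as flags. In both (a) and (b), call a
run \emph{accepting} if all flags are $0$. In an accepting run the word on
the ports is a codeword. Call a codeword \emph{covered} if it appears in
some accepting run. At least a fraction $1-c$ of the codewords are covered.

Suppose two accepting runs have the same transcript for a set $Q$ of cells.
We may take the signals inside $Q$ from one run and those outside from the
other. The result satisfies the rule of every cell, so it is again an
accepting run. We call this \emph{splicing}.

Let $W_i$ be the set of coordinates with a port in the $i$th light part.
Splicing along this part gives two codewords that agree outside $W_i$, and
these are equal by Property 1. So the transcript determines the word on
$W_i$, and the covered codewords take at most $2^{b_i}$ values there. It
follows that $2^{b_i}\ge(1-c)2^{H_i}$, where the integer $H_i$ is the
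dimension of the restriction of $\C$ to $W_i$. Since $c<1/2$,
\eqref{eq:rank} gives $b_i\ge H_i\ge|W_i|/2$. Summing over the light parts,
\[
N-|S_0|\le4b\le4cN .
\]

We now describe a row of $\bX$, given $\Omega$. One bit says whether the
row is covered. If it is not, we write it in full, at an expected cost of
at most $cN$ bits. If it is, we choose an accepting run for it, and write
the transcript of the core and the bits outside $S_0$. This takes at most
$5cN$ bits. Consider all assignments to the inputs of the core that are
consistent with this transcript and leave the flags in the core at $0$. The
words that they put on $S_0$ can be listed using $\Omega$. By splicing,
each of these words forms a codeword with the bits outside $S_0$. The list
thus has at most $2^{N-M+1}$ entries, and we write the index of the correct
one. Altogether,
\[
H(\bX)\le H(\Omega)+t\,(N-M+6cN+2).
\]
We divide by $tN$ and use Lemma~\ref{lem:codewords} and \eqref{eq:omega} to
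get
\[
\frac lr\le\frac1{r-2}+Kc+o(1).
\]
Since $l\ge3$ and $r\ge5$, this is false for small $c$.

\subsection{Arbitrary decoders: the light parts}

We turn to case (c), and write $h_p=h(p)$. Fix a graph in $\mathcal B$, let
$X$ be a uniform codeword, and let $Y$ be the received word. Suppose the
$i$th light part has inputs $S$ and outputs $A$, and let $W=S\cup A$. Its
outputs are determined by $Y_S$ and its transcript, and each is wrong with
probability at most $c$. By Fano's inequality,
\[
H(X_A\mid Y_S)\le b_i+|A|\,h(c).
\]
On the other hand, \eqref{eq:rank} gives
\[
H(X_W\mid Y_S)=H(X_W)+h_p|S|-H(Y_S)\ge(1-\kappa)|W|-(1-h_p)|S| .
\]
Subtracting $H(X_{S\setminus A}\mid Y_S)\le h_p|S\setminus A|$, and using
$1-\kappa>h_p$, we find
\[
H(X_A\mid Y_S)\ge(1-\kappa)|A\setminus S|+h_p|A\cap S|-\kappa|S|
\ge h_p|A|-\kappa|S| .
\]
We sum over the light parts to obtain
\begin{equation}\label{eq:light}
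h_p\,(N-|A_0|)\le\kappa\,(N-|S_0|)+\big(2c+h(c)\big)N .
\end{equation}

\subsection{Arbitrary decoders: the core}

Send the rows of $\bX$ through the channel independently, giving
$\bY=\bX+\bZ$. Since $H(\bY)\le tN$, Lemma~\ref{lem:codewords} implies
\begin{equation}\label{eq:equivocation}
H(\bX\mid\bY)=H(\bX)+tNh_p-H(\bY)\ge tNh_p-o(tN).
\end{equation}

To bound this entropy from above, we reveal $\Omega$ and the $t$
transcripts of the core. The transcripts take at most $tcN$ bits. We can
then simulate the core on every row of $\bY$. Next we reveal which of its
output cells are wrong in each row, which has entropy at most $tNh(c)$. We
now know the columns $\bX^v$ for $v\in A_0$, but only as an unordered list,
because $\Omega$ does not say which output belongs to which coordinate.

The order can be recovered from $\bY$. By \eqref{eq:range} there is an
$\eta>0$ with $p+\eta<1/2$ and $(r-2)(1-h(p+\eta))>1$. For $v\in A_0$, we
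guess that $\bX^v$ is the only column in the list within distance
$(p+\eta)t$ of $\bY^v$. The true column is farther away than this with
probability $o(1)$. For $u\ne v$, the vector $\bX^u+\bX^v$ is uniform and
independent of $\bZ^v$, because no dual word has weight $2$. Th<br>us some other
column is this close with probability at most
$N2^{-t(1-h(p+\eta))}=o(1)$. By Fano's inequality, the columns in $A_0$
have remaining entropy $o(tN)$.

The columns outside $A_0$ have entropy at most $th_p(N-|A_0|)$ given $\bY$.
Therefore
\[
H(\bX\mid\bY)\le H(\Omega)+tcN+tNh(c)+o(tN)+th_p\,(N-|A_0|).
\]
We combine this with \eqref{eq:omega} and \eqref{eq:equivocation}, and use
$\log N\le\kappa t$, to get
\begin{equation}\label{eq:core}
h_p|A_0|\le\kappa|S_0|+\big(Kc+h(c)+o(1)\big)N .
\end{equation}

\subsection{Putting it together}

Adding \eqref{eq:light} and \eqref{eq:core} gives
$h_p\le\kappa+Kc+2h(c)+o(1)$, which is false for small $c$. In each of the
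three cases, then, the graph is good and violates the lemma with
probability less than $2^{-N}$. Almost every graph is good, so the
Partition Lemma is proved. \hfill\IEEEQED

\begin{rem}
Suppose a decoder outputs only $\rho N$ of the code bits, for example the
information bits of a systematic code. Then the left side of
\eqref{eq:light} becomes $h_p(\rho N-|A_0|)$, and \eqref{eq:core} is
unchanged. Choosing $\kappa<\rho h_p$, we see that case (c) still holds if,
in addition to \eqref{eq:range}, $\rho h(p)>1/(r-2)$.
\end{rem}

\section{Lower Bounds on Volume, Time, and Activity}\label{sec:lower}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:lower}]
We apply the Partition Lemma to three partitions. The partition with a
single part has no traffic, so $V\ge cN\log N$.

Next, cut the grid into cubes of side
$s=\lfloor(c\epsilon N\log N/4)^{1/d}\rfloor$, with a uniformly random
shift. There are at most $2/\epsilon$ heavy cubes, so the core has fewer
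than $cN\log N$ cells. Hence the traffic exceeds $cN$ for every shift. A
given face is cut with probability $1/s$, so the expected traffic is $F/s$.
Thus $F\ge cNs$.

Finally, cut the grid into cubes of side $s=\lceil V^{1/d}\rceil$. For some
shift, at most $dV/s$ faces between occupied cells are cut. Order the cells
of each heavy cube lexicographically, and split it greedily into intervals
with at most $\epsilon N$ ports. This takes $O(1/\epsilon)$ cuts in all,
and each severs at most $ds^{d-1}$ faces. The core is now empty, so the
traffic exceeds $cN$. Only $O(V^{1-1/d})$ faces have been cut, so the
traffic is $O(V^{1-1/d}T)$.

All three bounds follow after decreasing $c$.
\end{IEEEproof}

\section{A Mesh Network Without Travelling Addresses}\label{sec:mesh}

\subsection{Description of the network}

The network has $P=n^d$ nodes, arranged in a grid of side $n$. Each node
has $m$ one-bit \emph{slots}. Both $n$ and $m$ are powers of two,
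$Pm=\Theta(N)$, and $m=\Theta(N^\sigma)$ for a small constant $\sigma>0$.
Each node also has $O(m\lambda)$ bits of memory. We take $\lambda=\log N$,
except in Section~\ref{sec:product}, where $\lambda=1$. Let
\[
w=\lceil(m\lambda)^{1/d}\rceil,\qquad
T_0=\frac{nm}{w^{d-1}}=\Theta\!\left(\frac{N^{1/d}}{\lambda^{1-1/d}}\right),
\qquad j_{\max}=\lceil2\log\log N\rceil .
\]

A node is a cube of side $O(w)$, built from blocks of constant size. A path
that snakes through the blocks is the tape of a Turing machine. Each block
holds one tape square and a copy of the finite control, so one step of the
machine takes $O(1)$ cycles. Inputs, outputs and slots are on the tape, and
the remaining initial contents of the tape are part of the design. This
layout is the same in two and three dimensions.

Each line of blocks parallel to an axis carries one straight \emph{track}
in each direction, which continues through the adjacent nodes. A track is a
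shift register whose stages are joined by wires. In every direction, for
$0\le j\le j_{\max}$, we assign $\lceil2^{-j}w^{d-1}\rceil$ tracks of each
node to \emph{channel} $j$. Each of these has
\[
\tau_j=\lceil5\cdot2^{-j}m/w^{d-1}\rceil
\]
stages per node. There are $O(w^{d-1})$ tracks per node in total, and
$\tau_j=O(w)$, so the tracks fit. Within one node, channel $j$ holds a
packet of $5\cdot4^{-j}m$ bits, which the Turing machine can read and
write.

One wire tree reaches every block and tells all tracks when to shift. Its
timetable does not depend on the input, and is stored in one further shift
register of length $O(T_0)$. The total volume is $O(Pw^d)=O(N\lambda)$.

\subsection{Local steps and exchanges}

Between shifts, the Turing machines perform \emph{local steps}, such as
loading a packet or permuting the slots according to a stored table. Every
local step we use fits on the tape and takes time polynomial in the tape
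length, with an exponent that does not depend on $\sigma$. We choose
$\sigma$ so small that a local step takes at most $N^{1/(2d)}$ cycles. Any
polylogarithmic number of local steps then takes $o(2^{-j_{\max}}T_0)$
cycles. We use only polylogarithmically many, and leave them out of the
counts below.

Write the coordinates of a node in binary. Each of these $\log P$ bits is a
\emph{dimension}. Flipping it pairs every node with a partner at some
distance $s$ along one axis, and we call $s$ its \emph{stride}. There are
$d$ dimensions of each stride $1,2,\dots,n/2$.

In an \emph{exchange}, every node loads a packet onto channel $j$ in the
direction of its partner, and the tracks shift $s\tau_j$ times. All packets
on a track move together, so there are no routing conflicts. Since
$2^{-j}m/w^{d-1}\ge1$, an exchange takes
\begin{equation}\label{eq:exchange}
O\big(2^{-j}(s/n)\,T_0\big)
\end{equation}
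cycles.

\subsection{Routing sparse messages}

\begin{lem}[Sparse Routing Lemma]\label{lem:routing}
Let $\lambda=\log N$, and fix a permutation of the $Pm$ slots. There are
tables of $O(m\log N)$ bits per node with the following property. For every
$0\le j\le j_{\max}$, if at most $2^{-(d+4)j}Pm$ slots hold a $1$, the
network can apply the permutation to the contents of the slots in
$O((j+1)2^{-j}T_0)$ cycles.
\end{lem}

For $j=0$ there is no restriction on the contents.

\begin{IEEEproof}
Join the source node of each slot to its destination node. This gives an
$m$-regular bipartite multigraph, which by K\H{o}nig's theorem is a union
of $m$ perfect matchings. The permutation is therefore a local permutation,
followed by a permutation of the nodes for each of the $m$ slot positions,
followed by another local permutation.

By Bene\v{s}'s theorem \cite{benes}, any permutation of the nodes is a
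product of $2\log P-1$ stages, each of which swaps some pairs of partners
in one dimension. The sequence of dimensions is fixed, and contains each
dimension at most twice. In each stage, a node sends all $m$ slots to its
partner. For each position, it then keeps either its own bit or the
received one, according to a stored switch bit. The tables take
$O(m\log N)$ bits per node, and no stage changes the total number of ones.

Call a stride \emph{short} if it is less than $2^{-j}n$. Stages of short
stride use channel $0$, and by \eqref{eq:exchange} they take
$O(2^{-j}T_0)$ cycles in total. There are at most $2dj$ other stages. It
remains to carry out each of these in $O(2^{-j}T_0)$ cycles. Divide the
mesh into $2^{dj}$ cubes of side $2^{-j}n$, called \emph{regions}. Even if
all ones lie in a single region, its nodes hold at most $2^{-4j}m$ ones on
average.

1. \emph{Compress.} Each node lists the gaps between successive ones in its
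slots, counting the first gap from the start. It writes a gap $g$ in the
Elias gamma code \cite{elias75}, a prefix code of length
$2\lfloor\log g\rfloor+1\le3\sqrt g$. By the Cauchy--Schwarz inequality, a
node with $k$ ones obtains a string of length at most $3\sqrt{km}\le3m$. By
concavity, the average length in a region is at most $3\cdot4^{-j}m$.

2. \emph{Balance.} For each dimension of short stride in turn, every node
cuts its string in half and exchanges the second half with its partner on
channel $0$. Its new string consists of a header giving the length of the
half it kept, then that half, then the half it received. The new length is
at most the average of the two old lengths plus $O(\log N)$. By induction,
all lengths stay below $4m$. At the end, every length is at most the
average over the region plus $O(\log^2N)$, which is at most
$4\cdot4^{-j}m$.

3. \emph{Send.} These strings, with their lengths, fit on channel $j$.
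Exchange them in the dimension of the stage. Its stride is not short, so
this moves each region rigidly onto another region.

4. \emph{Restore.} Use the headers to undo the balancing steps in reverse
order, and then decompress. Every node now has the slots of its partner.

By \eqref{eq:exchange}, each of Steps 2, 3 and 4 takes $O(2^{-j}T_0)$
cycles.
\end{IEEEproof}

If there are too many ones, we truncate any string that does not fit. The
result may then be wrong, but the running time is the same.

\section{LDPC Scaling Rule}\label{sec:ldpc}

\subsection{One message-passing step}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:upper}(a)]
Let $d_{\max}$ be the maximum degree, and place at most
$\lfloor m/d_{\max}\rfloor$ vertices in each node. Give each directed edge
a source slot in the node of its tail and a destination slot in the node of
its head. Extend this to a permutation of all slots, with zeros in the
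unused ones. Lemma~\ref{lem:routing} with $j=0$ delivers the messages in
$O(T_0)$ cycles. For a syndrome, each variable sends its bit and each check
adds the bits it receives.
\end{IEEEproof}

We call this a \emph{dense pass}. Running $\Theta(\log N)$ dense passes
would lose a factor $\log N$, which we now avoid.

\subsection{Bit flipping}

In a round of parallel bit flipping, a variable changes its value if more
than half of its edges lead to unsatisfied checks. The next lemma is due to
Sipser and Spielman \cite{ss}. We include the proof, since our graphs may
have repeated edges.

\begin{lem}\label{lem:flip}
Let $l\ge5$. There are $\gamma>0$ and $\theta<1$ such that, in almost every
graph, a round that starts with $k\le\gamma N/2$ errors ends with at most
$\theta k$ errors.
\end{lem}
\begin{IEEEproof}
Apply Lemma~\ref{lem:expansion} with $\eta=1/8$. Let
$\delta=1-(1+\eta)/l>3/4$ and $\theta=4(1-\delta)$. Let $U$ be the set of
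errors, which we may assume is nonempty. Let $A\subseteq U$ be the errors
that are not flipped, and $B$ the correct bits that are flipped.

At least half the edges of a variable in $A$ lead to satisfied checks, and
each such check receives at least two edges from $U$. So $U$ has at most
$l|U|-l|A|/4$ neighbors. A variable in $B$ has fewer than $l/2$ neighbors
outside these. For $B'\subseteq B$ with $|B'|\le|U|$, expansion of
$U\cup B'$ gives
\[
\delta\,(|U|+|B'|)\le|U|-|A|/4+|B'|/2 ,
\]
and so $|A|+|B'|\le\theta|U|$. In particular $|B'|=|U|$ is impossible, so
we may take $B'=B$.
\end{IEEEproof}

\subsection{The decoder}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:upper}(b)]
The decoder has three phases.

\emph{Belief propagation.} Since $p<p^{\mathrm{BP}}$, a constant number of
iterations makes the bit error probability on the tree less than
$\gamma/8$. We run that many, and resolve ties in favor of the received
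bit. By the symmetry of the algorithm, the resulting error pattern depends
only on the noise. The messages take finitely many values, so this phase
needs $O(1)$ dense passes.

In almost every graph, all but $o(N)$ variables have a tree as their
neighborhood of the required depth \cite{ru}. The expected number of errors
is then at most $\gamma N/4$. Each noise bit affects $O(1)$ decisions. By
the bounded differences inequality, at most $\gamma N/2$ errors remain,
except with probability $e^{-c'N}$. Assume that this is so.

\emph{Bit flipping.} We compute the syndrome with a dense pass, and then
run $O(\log N)$ rounds. By Lemma~\ref{lem:flip}, round $i\ge0$ starts with
$k_i\le\theta^i\gamma N/2$ errors, and the last round leaves none. In round
$i$, each check first sends its syndrome bit along its edges. At most
$rlk_i$ of these messages are ones. Each variable then tells its checks
whether it has flipped, and they update their syndrome bits. At most
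$2lk_i$ of these messages are ones.

In both passes there are thus at most $K\theta^iPm$ ones. Let $j_i$ be the
largest $j\le j_{\max}$ with $K\theta^i\le2^{-(d+4)j}$, or $0$ if there is
no such $j\ge0$. We use Lemma~\ref{lem:routing} with $j=j_i$. Only two sets
of tables are stored, one for each direction of message passing. The
numbers $j_i$ grow linearly in $i$ until they reach $j_{\max}$, so the
total number of cycles is
\[
O(T_0)\sum_i(j_i+1)2^{-j_i}
=O(T_0)\big(1+(j_{\max}+1)2^{-j_{\max}}\log N\big)=O(T_0).
\]

\emph{Certification.} A final dense pass computes the syndrome of the
estimate from scratch, and its bits are the flags. This pass is correct for
every input, so the decoder is certifying.

The volume is $O(N\log N)$ and the time is
$O(T_0)=O(N^{1/d}/\log^{1-1/d}N)$.
\end{IEEEproof}

\subsection{Tight bounds}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:tight}]
The upper bound on energy follows from Theorem~\ref{thm:upper}. A circuit
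with $T>N^2$ has energy greater than $N^2$, so we may apply
Theorem~\ref{thm:lower} with $a=2$. It gives
\[
E=V^{1/d}\cdot V^{1-1/d}T\ge cN\,V^{1/d}\ge cN\,(cN\log N)^{1/d}.
\]
If $E$ is within a constant factor of this, the same chain shows that
$V=\Theta(N\log N)$, and $T=E/V$ then has the stated order.
\end{IEEEproof}

\begin{rem}
In two dimensions, the best decoder for a random code uses
$\Theta(\sqrt{N/\log N})$ cycles. This does not conflict with the bound
$\Omega(\sqrt N)$ in \cite{bk19}, which concerns decoders of energy
$O(N^{3/2})$. The memory forces the chip to be wider, and a wider chip has
room for more tracks.
\end{rem}

\section{Structured LDPC Codes Avoid the Logarithm}\label{sec:product}

\subsection{Product codes}

We now show that the factor $\log^{1/d}N$ is not required by sparse checks,
by exponential reliability, or by certification. The construction is the
iterated product of Elias \cite{elias54}, applied to a short random code.

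\begin{thm}\label{thm:product}
For every $R<1$ there are $p_0>0$ and a sequence of codes of increasing
length, with rate at least $R$ and Tanner graphs of bounded degree, that
have certifying decoders with $V=O(N)$ and $T=O(N^{1/d})$. For every
$p<p_0$, their error probability is $e^{-\Omega(N)}$.
\end{thm}
\begin{IEEEproof}
Choose a constant $D$ such that $d$ divides $D-2$ and $\sigma=2/D$ is small
enough for Section~\ref{sec:mesh}. Choose a power of two $r>5$ with
$(1-5/r)^D\ge R$. For each large power of two $n_0$, take a $(5,r)$-regular
code of length $n_0$ that satisfies Lemma~\ref{lem:flip}. It corrects
$u=\lfloor\gamma n_0/2\rfloor$ errors. Our code consists of the
$D$-dimensional arrays of side $n_0$ in which every line parallel to an
axis is a codeword. It has length $N=n_0^D$, rate at least $R$, and degrees
$5D$ and $r$.

We decode all lines along one axis after another. This corrects any pattern
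of fewer than $(u+1)^D$ errors. Indeed, after the first axis fewer than
$(u+1)^{D-1}$ lines still contain errors. Each slice perpendicular to that
axis therefore has fewer than $(u+1)^{D-1}$ errors, and we continue by
induction. The Chernoff bound gives the error probability, with
$p_0=(\gamma/2)^D$. A second sweep evaluates the checks and sets the flags.

Use the mesh with $\lambda=1$, $m=n_0^2$ and $P=n_0^{D-2}$. Two axes of the
array index the slots of a node, and the others form its coordinates. Each
node stores the short Tanner graph in $O(n_0\log n_0)=O(m)$ bits. To bring
the lines along another axis into the nodes, we swap the index bits of that
axis with slot index bits, one at a time. Each swap is one exchange, in
which a node sends half of its slots. We decode locally and then swap back.
Every dimension is used $O(1)$ times, so by \eqref{eq:exchange} the total
time is $O(T_0)=O(N^{1/d})$.
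\end{IEEEproof}

Thus, on a sufficiently clean channel, certified decoding of almost every
regular LDPC code with $l\ge5$ costs a factor $\Theta(\log^{1/d}N)$ more
energy than the bound $N^{1+1/d}$, while a structured LDPC code of at least
the same rate attains that bound.

\subsection{Limitations of these results}

For decoders that are not certifying, we prove the lower bound only in the
range \eqref{eq:range}, which excludes very clean channels. Our decoders
output code bits, and we do not treat decoders that output an arbitrary
label for each codeword. The upper bound for decoding needs $l\ge5$, and it
relies on the assumption of the model that a wire of any length is crossed
in one cycle. Finally, $F$ counts every change that can occur for some
input. We do not bound the number of changes on a single input, which can
be smaller because the timing of a change carries information.

\section{Conclusion}

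Under the hypotheses of Corollary~\ref{cor:tight}, we have determined up to
constant factors the energy of decoding a random regular LDPC code, along
with the volume and time of any decoder that attains it. The addresses of a
mesh decoder need not travel with the messages. However, an equivalent
amount of information has to be stored somewhere, and it lengthens the
journey of the messages by a factor $\log^{1/d}N$.

Several questions remain.
\begin{itemize}
\item Does Theorem~\ref{thm:lower}(c) hold for every $p>0$? On a very clean
channel a decoder might use only some of the checks, or sums of them, and
our count no longer outweighs the free choice of placement.
\item The lower bound covers $l=3$ and $l=4$. Is there a matching decoder
for these degrees, and for irregular ensembles?
\item Quasi-cyclic codes lie between random codes and product codes in
description length. How large must the circulants be for the logarithmic
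factor to disappear?
\item What is the least energy needed to encode a random LDPC code?
\end{itemize}

\end{document}
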